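# Noise-Induced Restoration of Entropy Concavity for Symmetric Log-Concave States in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an isotropic log-concave vector in $\mathbb R^d$, let $D(X)$ be its relative entropy from Gaussian equilibrium, and let $X_q=\sqrt q\,X+\sqrt{1-q}\,G$ be its partial thermalization. We prove two statements for all signal fractions $0<q\le c/\log(2+\min\{d,D(X)\})$, where $c>0$ is an absolute constant. If $X$ is symmetric and $Y_q$ is an independent copy of $X_q$, then $h(\sqrt{1-t}\,X_q+\sqrt t\,Y_q)$ is concave on $[0,1]$. Without symmetry, and for every number of independent copies of $X_q$, equal weights maximize the entropy of their sum among nonnegative weights with unit sum of squares. In particular, in each dimension a fixed amount of noise restores the Ball–Nayar–Tkocz concavity for the whole symmetric log-concave class. The proof uses the Kannan–Lovász–Simonovits theorem and a cumulant expansion whose order is adapted to the state. We do not compute $c$.

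## 1 Introduction

An overdamped particle in a harmonic well relaxes to the standard Gaussian law $\gamma$ through the equation $\partial_\tau p=\nabla\cdot(xp+\nabla p)$. If the initial state is $X$, the state at time $\tau$ is
$$X_q=\sqrt q\,X+\sqrt{1-q}\,G,\qquad q=e^{-2\tau},$$
where $G\sim\gamma$ is independent of $X$. The excess free energy is the relative entropy $D(X_q)$ with respect to $\gamma$. We study how the entropy of independently prepared copies behaves under linear mixing, starting with
$$F_q(t)=h\big(\sqrt{1-t}\,X_q+\sqrt t\,Y_q\big),\qquad 0\le t\le1 .$$

Ball, Nayar and Tkocz conjectured that $F_1$ is concave for every real log-concave $X$ [1]. For Gaussian scale mixtures on the line, equal weights maximize the entropy of weighted sums [2] and concavity holds [3]. The equal-weight problem for uniform summands is treated in [4], while Schur concavity in the squared weights can fail for symmetric log-concave summands [5].

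Luo disproved the conjecture and showed that the failure survives noise [6]. For every $q>0$ there are asymmetric counterexamples. For every $q>4/7$ there are symmetric ones, for which $t=1/2$ is not even the maximum. The symmetric class was left open for all $0<q\le4/7$. Abu-Ajamieh [7] proposed that noise restores concavity there. That paper proves endpoint criteria, and full concavity for one explicit family of fourth-Hermite perturbations of the Gaussian.

We prove restoration for every symmetric isotropic log-concave state in $\mathbb R^d$, as soon as
$$q\le\frac{c}{\log\big(2+\min\{d,D(X)\}\big)}. \tag{1.1}$$
Under the same condition, and without symmetry, equal weights are optimal among nonnegative weights for any number of copies. The thermalization time required by (1.1) is at most $\frac12\log\log(2+D(X))+C$. The state need not be close to equilibrium at that time: for the cube, $D(X_q)$ is still of order $d/\log^4d$.

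The starting point is the quadratic approximation suggested by Hermite analysis [6, 8]:
$$D\Big(\sum_ia_iX_q^{(i)}\Big)\approx\frac12\sum_{n\ge3}\frac{q^n|\kappa_n(X)|^2}{n!}\Big(\sum_ia_i^n\Big)^2,$$
where $\kappa_n$ is the $n$th cumulant tensor. Each term depends on the weights in the desired way. However, the series can diverge for every $q>0$, and arbitrarily many of its initial terms can vanish. Thus no fixed truncation gives a uniform threshold. We choose the truncation order according to the state, and show that the quadratic terms dominate both the interactions between modes and the remainder.

Sections 3–5 contain the estimates, section 6 the expansion, and section 7 the main theorem. Table 1 lists the results.

| Result | Content |
|---|---|
| Theorem 7.1(i) | Concavity of $F_q$ for symmetric isotropic log-concave states, under (1.1). |
| Theorem 7.1(ii) | Optimality of equal weights among nonnegative weights for isotropic log-concave states, under (1.1). |
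| Proposition 6.1 | Cumulant expansion of the entropy deficit at small signal fraction, with a relative error bound. |

*Table 1. Main results.*

## 2 Setup and standard inequalities

The letters $c,C$ denote positive absolute constants that may change from line to line. Isotropic means centered with identity covariance. If an isotropic vector $Z$ has law $r\gamma$, its relative score is $v=\nabla\log r$, and
$$D(Z)=\mathbb E\log r(Z)=\tfrac d2\log(2\pi e)-h(Z),\qquad \delta(Z)=\mathbb E|v(Z)|^2 .$$
For a tensor $U$, $|U|$ is the Hilbert–Schmidt norm. We write $\|U\|$ for the largest operator norm obtained by dividing the indices into two nonempty groups.

We use the Kannan–Lovász–Simonovits (KLS) theorem [9, Theorem 1.1]; see also [10]. It states that every log-concave probability measure $\nu$ satisfies
$$\operatorname{Var}_\nu g\le C\|\operatorname{Cov}\nu\|\int|\nabla g|^2d\nu . \tag{2.1}$$
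We also use three classical facts [11], where the $L^p$ norms refer to $\gamma$.

- Pinsker's inequality: $\|r-1\|_1^2\le2D$.
- Talagrand's inequality: $W_2(r\gamma,\gamma)^2\le2D$.
- Hypercontractivity: the Mehler operator $T_\rho$, which multiplies the $n$th Hermite mode by $\rho^n$, is a contraction $L^{p}\to L^{p'}$ when $\rho^2(p'-1)\le p-1$. In particular, $\|g\|_p\le p^{k/2}\|g\|_2$ for $p\ge2$ and polynomials $g$ of degree at most $k$.

For $\Delta\ge2$, call $Z$ *$\Delta$-admissible* if it is the half thermalization of an isotropic log-concave vector and $\delta(Z)\le\Delta$. The potential of such a vector has Hessian between $0$ and $2I$, so $v$ is $1$-Lipschitz. The exponential concentration implied by (2.1) gives
$$\mathbb E|v(Z)|^{2j}\le C_j\Delta^j . \tag{2.2}$$
By the Blachman–Stam inequality, $\sum a_iZ^{(i)}$ is $\Delta$-admissible whenever the $Z^{(i)}$ are independent and $\Delta$-admissible and $\sum a_i^2=1$.

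If $X$ is isotropic and log-concave, then
$$X_{1/2}\ \text{ is $\Delta$-admissible with }\ \Delta=2+2\min\{d,D(X)\}. \tag{2.3}$$
Indeed, the Hessian bound gives $\delta(X_{1/2})\le d$. De Bruijn's identity $\frac d{ds}D(X_s)=\delta(X_s)/2s$ and the monotonicity of $\delta(X_s)/s$ give $\delta(X_{1/2})\le2D(X)$.

## 3 Cumulant tensors and their contractions

The first lemma uses Appell polynomials and tilt averages, which are also central in [9, 10].

**Lemma 3.1 (Cumulant bounds).** *Let $\nu$ be log-concave, with Poincaré constant at most $P$ and logarithmic Laplace transform $\Lambda$. For $n\ge2$ and vector-valued $g\in L^2(\nu)$,*
$$\|\kappa_n(\nu)\|\le(n-1)!\,P^{n/2},$$
$$\Big|\nabla_z^{n-1}\Big|_{z=0}\int g\,e^{\langle z,x\rangle-\Lambda(z)}d\nu\Big|\le(n-1)!\,P^{(n-1)/2}\|g\|_{L^2(\nu)} .$$

*Proof.* Let $\mathcal A_l(x)=\nabla_z^l|_{z=0}\,e^{\langle z,x\rangle-\Lambda(z)}$, which has mean zero for $l\ge1$. For a symmetric tensor $U$ we have $\partial_i\langle\mathcal A_l,U\rangle=l\langle\mathcal A_{l-1},U(e_i,\cdot)\rangle$. Repeated use of the Poincaré inequality therefore gives
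$$\|\langle\mathcal A_l,U\rangle\|_{L^2(\nu)}\le l!\,P^{l/2}|U|.$$
The second claim follows by duality, one component of $g$ at a time.

The same bound shows that the operator $M_{jl}=\int\mathcal A_j\otimes\mathcal A_l\,d\nu/(j!\,l!)$ has norm at most $P^{(j+l)/2}$. Now
$$\Lambda(z+z')-\Lambda(z)-\Lambda(z')=\log\Big(1+\sum_{j,l\ge1}\langle M_{jl},z^{\otimes j}\otimes z'^{\otimes l}\rangle\Big).$$
Compare terms of bidegree $(j,l)$, where $j,l\ge1$ and $j+l=n$. The left side gives $\kappa_n/(j!\,l!)$. The right side gives a combination of tensor products of the operators $M$, compressed to symmetric tensors. Its operator norm is at most $P^{n/2}$ times the coefficient of $x^jy^l$ in
$$-\log\Big(1-\frac{xy}{(1-x)(1-y)}\Big)=-\log\frac{1-x-y}{(1-x)(1-y)}.$$
That coefficient is $(n-1)!/(j!\,l!)$. ∎

A *block* is a connected loopless multigraph, with all degrees at least two, that stays connected when any one vertex is deleted. Given symmetric tensors $K_n$ of order $n$, place $K_n$ at each vertex of degree $n$ in a block $\Gamma$. Contraction along the edges gives a number $\Gamma(K)$.

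**Lemma 3.2 (Contraction bound).** *If the vertex degrees of a block, listed in any order, are $n_1,\dots,n_\ell$, then*
$$|\Gamma(K)|\le|K_{n_1}|\,|K_{n_2}|\prod_{i\ge3}\|K_{n_i}\| .$$

*Proof.* There is an ordering that starts at vertex 1 and ends at vertex 2, in which every other vertex has an earlier and a later neighbor. This is an $st$-numbering [12] of the graph with an edge $12$ added. Contract the tensors in this order, keeping a tensor indexed by the edges that leave the processed vertices. Each intermediate vertex $i$ acts on it by an operator of norm at most $\|K_{n_i}\|$, tensored with an identity. The last step is a scalar product with $K_{n_2}$. ∎

## 4 Posterior cumulants along the relaxation

In this section $Z$ is $\Delta$-admissible with law $\mu=r\gamma$, and $0\le s\le1/2$. Put
$$f(s,y)=\log\mathbb E\,r(y+\sqrt{1-s}\,G),\qquad K_n=\nabla_y^nf .$$
The Föllmer process $\xi_s$ is $sZ$ plus an independent Brownian bridge [13]. It has the law of $\sqrt s\,Z_s$, has density $e^f$ with respect to $N(0,sI)$, and solves $d\xi_s=K_1ds+dB_s$. Functions of $(s,y)$ are evaluated at $(s,\xi_s)$ inside expectations. Thus $D(Z_s)=\mathbb Ef$.

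Given the past and $\xi_s=y$, the vector $Z$ has the log-concave law
$$\nu(dz)\propto\exp\Big(\frac{\langle y,z\rangle-s|z|^2/2}{1-s}\Big)\mu(dz).$$
The process $V=\int|v|^2d\nu$ is a martingale. Differentiation gives
$$K_1=\int v\,d\nu,\qquad K_2=\frac{\operatorname{Cov}\nu}{(1-s)^2}-\frac I{1-s},\qquad K_n=\frac{\kappa_n(\nu)}{(1-s)^n}\quad(n\ge3).$$
By the Brascamp–Lieb inequality, $\operatorname{Cov}\nu\le\frac{1-s}sI$, so $-2I\le K_2\le I/s$.

Set $\sigma^2=C(1+\|\operatorname{Cov}\nu\|)$. Lemma 3.1 with $g=v$, together with (2.1), gives
$$\|K_n\|\le(n-1)!\,\sigma^n,\qquad|K_n|\le(n-1)!\,\sigma^nV^{1/2}\qquad(n\ge2). \tag{4.1}$$
We also have $\|\operatorname{Cov}\nu\|\le1+|K_2|\le1+2\|\operatorname{Cov}\nu\|^{1/2}V^{1/2}$, and hence
$$\sigma^2\le C(1+V). \tag{4.2}$$
By (2.2), each $K_n$ has all moments bounded uniformly in $s$. This justifies the uses of Itô's formula below.

Let $\mathcal L=\partial_s+\frac12\operatorname{tr}\nabla^2+\nabla f\cdot\nabla$ and $\Psi_j=\mathcal L^jf$. Since $\partial_sf=-\frac12(\operatorname{tr}\nabla^2f+|\nabla f|^2)$,
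$$\Psi_1=\tfrac12|K_1|^2,\qquad\Psi_2=\tfrac12|K_2|^2,\qquad\Psi_3=\tfrac12|K_3|^2-\operatorname{tr}K_2^3 .$$
This recursion for entropy derivatives is due to Ledoux [14]; see also [15, 16]. We need a quantitative form of it.

**Lemma 4.1 (Graph expansion).** *For $j\ge2$, $\Psi_j=\sum_\Gamma c_\Gamma\Gamma(K)$, where the sum runs over blocks with $j$ edges and the coefficients are universal. The two-vertex block has coefficient $1/2$, and*
$$\sum_\Gamma|c_\Gamma|\prod_i(n_i-1)!\le2^j\,(j-1)!^2 . \tag{4.3}$$
*Consequently $|\Psi_j|\le2^j(j-1)!^2\sigma^{2j}V$ for all $j\ge1$.*

*Proof.* Differentiating the equation for $f$ gives
$$\mathcal LK_n=-\tfrac12\sum_E\nabla^E\nabla f\cdot\nabla^{E^c}\nabla f,$$
summed over the nonempty proper subsets $E$ of the $n$ indices. So $\mathcal L$ acts on a contraction in two ways. It adds an edge between two distinct vertices, with coefficient $1$. Or it splits a vertex into two adjacent vertices, each retaining at least one old edge, with coefficient $-1/2$. Both operations take blocks to blocks, and only the first can produce the two-vertex block.

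Adding an edge between vertices $i$ and $i'$ multiplies the weight $\prod(n_i-1)!$ by $n_in_{i'}$. The splittings of a vertex of degree $n$ contribute a total factor
$$\frac12\sum_{l=1}^{n-1}\binom nl\frac{l!\,(n-l)!}{(n-1)!}=\frac{n(n-1)}2.$$
Since $\sum n_i=2j$, these factors add up to $j(2j-1)\le2j^2$. Induction proves (4.3). The last claim follows from Lemma 3.2 and (4.1), and from $|K_1|^2\le V$ when $j=1$. ∎

Let $\chi$ be the first time at which $K_2$ has an eigenvalue at least $1$, capped at $1/2$. Up to time $\chi$ we have $\sigma\le C$. The next lemma adapts the spectral potential method of stochastic localization [17].

**Lemma 4.2 (Exit estimate).** *There are $c_1,c_2>0$ such that, for $0<s\le c_2/\log\Delta$,*
$$\mathbb P(\chi\le s)\le e^{-c_1/s},\qquad\mathbb E\operatorname{tr}K_2^3\le4\,\mathbb E|K_2|^2 .$$

*Proof.* Put $A(s)=\mathbb E|K_2|^2$ and $M(s)=\int_0^s\mathbb E(|K_3|^2+|K_2|^2)\,du$. We have $dK_2=K_3\cdot dB-K_2^2\,ds$.

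For $\beta\ge1$ let $g(x)=e^{\beta x}-1-\beta x\ge0$. Then $g''\le2\beta^2(g+1)$ and $g'\ge-\beta$. Since $g''$ is convex, a divided difference of $g'$ is at most the average of $g''$ at its two endpoints. Let $(\lambda_i,e_i)$ be the eigenpairs of $K_2$. Before time $\chi$ we have $|K_3(e_i)|\le\|K_3\|\le C$, so the drift of $\operatorname{tr}g(K_2)$ is at most
$$\frac12\sum_ig''(\lambda_i)|K_3(e_i)|^2-\sum_i\lambda_i^2g'(\lambda_i)\le\beta^2\big(C\operatorname{tr}g(K_2)+|K_3|^2+|K_2|^2\big).$$
Take $\beta=1/(2Cs)$. Gronwall's inequality for the stopped process gives $g(1)\,\mathbb P(\chi\le s)\le\beta^2e^{\beta/2}M(s)$. For small $s$ this yields
$$\mathbb P(\chi\le s)\le e^{-c/s}M(s). \tag{4.4}$$
By (2.2), (4.1) and (4.2), $M(s)\le C\Delta^4$. The first claim follows.

Next, the function $\phi(y)=|(K_2(s,y)-I)_+|$ is Lipschitz with constant at most $\sup_y\|K_3\|\le Cs^{-3/2}$. It vanishes at $\xi_s$ outside the event $\{\chi\le s\}$, which has probability at most $1/2$. Applying (2.1) to $\xi_s$ gives
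$$\mathbb E\phi^2\le2\operatorname{Var}\phi\le Cs^{-2}\,\mathbb P(\chi\le s).$$
For $x\le1/s$ we have $x^3\le2x^2+4(x-1)_+^2/s$. Together with (4.4), this gives $\mathbb E\operatorname{tr}K_2^3\le2A+M$ for small $s$.

Finally, $A'=\mathbb E|K_3|^2-2\mathbb E\operatorname{tr}K_2^3$ and $K_2\ge-2I$, so $A\le4M$. Hence
$$M'\le A'+5A+2M\le A'+22M.$$
Integration gives $M\le A+22sM$. Thus $M\le2A$ for small $s$, which proves the second claim. ∎

The next estimate says that the free energy cannot collapse abruptly. Its proof refines, in this setting, the Rayleigh-quotient monotonicity of Klartag and Putterman [18].

**Lemma 4.3 (No abrupt relaxation).** *For $0<\lambda<1$ there is $c_\lambda>0$ such that*
$$D(Z_{\lambda b})\ge D(Z_b)^2/\Delta\qquad\text{for }0<b\le c_\lambda/\log\Delta .$$

*Proof.* We may assume that $Z$ is not Gaussian. Then $J(s)=\mathbb E|K_1|^2\le\Delta$ and $J'=A$ are positive for $s>0$. The potential of $\xi_s$ has Hessian $I/s-K_2$. Integration by parts, Cauchy–Schwarz and the integrated Bochner identity, applied to the components of $K_1$, give
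$$A^2\le J\big(\mathbb E|K_3|^2+A/s-\mathbb E\operatorname{tr}K_2^3\big)\le J\,(A'+A/s+4A).$$
The last step uses Lemma 4.2.

Thus $\mathcal N=sJ'/J$ satisfies $(\log\mathcal N)'\ge-4$, and $\mathcal N(s')\le2\mathcal N(s)$ for $s'<s$ in our range. With $l=2/\lambda$ we get
$$\log\frac{J(b)}{J(b/l)}\le2\mathcal N(b)\log l\le\log\frac{J(l^4b)}{J(b)} .$$
Therefore $J(\lambda b/2)\ge J(b)^2/\Delta$. Since $D(Z_s)=\frac12\int_0^sJ$ and $J$ is increasing,
$$D(Z_{\lambda b})\ge\frac{\lambda b}4J(\lambda b/2)\ge\frac\lambda b\cdot\frac{D(Z_b)^2}\Delta .$$
It remains to take $c_\lambda$ small enough that $b\le\lambda$. ∎

## 5 Tails of a log-concave state near equilibrium

For a log-concave law, small relative entropy controls events that are far less likely than the relative entropy itself.

**Lemma 5.1 (Tail bound).** *Let $\mu=e^\psi\gamma$ be a log-concave probability measure, with $\psi$ smooth and $\int\psi\,d\mu\le e^{-L}$ for some $L\ge1$. Then*
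$$\mu\{\psi>80j^2L\}\le e^{-jL}\qquad(j\ge1).$$

*Proof.* Suppose that $E=\{\psi>80j^2L\}$ has $\mu(E)>e^{-jL}$. Let $T$ be the Brenier map from $\mu$ to $\mu(\cdot\mid E)$, and let $W$ be the quadratic transport distance between these measures. Put $\lambda=1/(4j)$, $T^\lambda=(1-\lambda)\mathrm{id}+\lambda T$, and $\mu_\lambda=T^\lambda_\#\mu$.

Let $p$ be the Lebesgue density of $\mu$. The Jacobian equation holds almost everywhere along this interpolation [19]. Log-concavity of $p$ and of the determinant gives
$$p(T^\lambda x)\det\nabla T^\lambda\ge p(x)^{1-\lambda}\big(p(Tx)\det\nabla T\big)^\lambda=p(x)\mu(E)^\lambda .$$
Hence $d\mu_\lambda/d\mu\le e^{L/4}$.

We have $\int\psi_-d\mu\le\int(1-e^\psi)_+d\gamma$, so Pinsker's inequality gives $\int\psi_+d\mu\le2e^{-L/2}$. Thus $\int\psi\,d\mu_\lambda\le2$, and $\mu_\lambda$ has relative entropy at most $L/4+2$ with respect to $\gamma$. By Talagrand's inequality and the triangle inequality,
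$$\lambda W=W_2(\mu,\mu_\lambda)\le3\sqrt L .$$
Finally, log-concavity gives $\nabla^2\psi\le I$. Therefore
$$2\ge\int\psi\,d\mu_\lambda\ge(1-\lambda)\int\psi\,d\mu+\lambda\int\psi\circ T\,d\mu-\frac{\lambda W^2}2>\lambda(80-72)j^2L\ge2,$$
a contradiction. ∎

## 6 A uniform cumulant expansion

Let $X^{(i)}$ be independent copies of $X$. For a unit vector $a\in\mathbb R^m$ and $n\ge3$, put
$$Z^a=\sum_ia_iX^{(i)},\qquad p_n=\sum_ia_i^n,\qquad\alpha_n=\frac{q^{n/2}|\kappa_n(Z^a)|}{\sqrt{n!}} .$$
Then $\kappa_n(Z^a)=p_n\kappa_n(X)$ and $|p_n|\le1$.

The symbol $\mathbf n$ denotes a sequence $3\le n_1\le\dots\le n_\ell$ with $\ell\ge3$, and $|\mathbf n|=\sum n_i$. At most $2^j$ such sequences have $|\mathbf n|=j$. Also $n_3+\dots+n_\ell\ge|\mathbf n|/3$.

**Proposition 6.1 (Expansion with relative error).** *For every sufficiently small $\theta>0$ there is $c(\theta)>0$ with the following property. Let $X$ be non-Gaussian and $\Delta$-admissible, let $0<q\le c(\theta)/\log\Delta$, and let $\mathcal S$ be a nonempty set of unit vectors in $\mathbb R^m$.*

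*Then there are $L\ge\theta^{-1}\log\Delta$ and finitely many coefficients $c_{\mathbf n}$, with all $n_i\le k:=\lceil L\rceil$, such that for every $a\in\mathcal S$,*
$$\boxed{D(Z^a_q)=\frac12\sum_{n=3}^k\alpha_n^2+\sum_{\mathbf n}\Pi_{\mathbf n}+R,\qquad\Pi_{\mathbf n}=c_{\mathbf n}\prod_ip_{n_i},} \tag{6.1}$$
*where*
$$|\Pi_{\mathbf n}|\le\theta^{|\mathbf n|}\alpha_{n_1}\alpha_{n_2}|p_{n_\ell}|^{2/n_\ell},\qquad\alpha_n\le\theta^n\sqrt\Delta\,|p_n|^{2/n},\qquad|R|\le e^{-25L}. \tag{6.2}$$
*The coefficient $c_{\mathbf n}$ vanishes if some $\kappa_{n_i}(X)$ does. Moreover,*
$$\sup_{a\in\mathcal S}\sum_{n=3}^k8^{-n}\alpha_n^2\ge e^{-3L}. \tag{6.3}$$

*Proof.* We choose constants in this order: a large integer $N$, small numbers $\rho_0$ and $\rho$, a large $C_1\ge1/\theta$, and finally $c(\theta)$. Set
$$b=q/\rho^2,\qquad e^{-L_*}=\sup_{a\in\mathcal S}D(Z_b^a),\qquad L=\max\{L_*,\,C_1\log\Delta\}.$$
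The supremum is positive by Cramér's theorem. Fix $a\in\mathcal S$ and write $Z=Z^a$.

**Case 1: $L=C_1\log\Delta$.** The choice of $c(\theta)$ makes $kq$ as small as we wish. By Lemma 4.1, $|\Psi_j|\le j!\,(Ck)^jV$ up to time $\chi$ for $j\le k+1$. Let $u_j(s)=\mathbb E[\Psi_j;\chi>s]$. Itô's formula gives
$$u_j(s)=\Psi_j(0,0)+\int_0^su_{j+1}-\mathbb E[\Psi_j(\chi,\xi_\chi);\chi\le s].$$
For $s\le q$, optional stopping, (2.2) and Lemma 4.2 give
$$\mathbb E[V_\chi;\chi\le s]=\mathbb E[|v(Z)|^2;\chi\le s]\le C\Delta e^{-c_1/(2q)}.$$
The same bound holds for $|\mathbb E\Psi_1-u_1|$. Start from $D(Z_q)=\int_0^q\mathbb E\Psi_1$ and iterate. The $j$th exit term is integrated $j$ times, so
$$\Big|D(Z_q)-\sum_{j=1}^k\frac{q^j}{j!}\Psi_j(0,0)\Big|\le\Delta(Ckq)^{k+1}+C\Delta e^{-c_1/(2q)}\sum_{j=0}^k(Ckq)^j\le e^{-25L}.$$

At $(0,0)$ we have $K_1=K_2=0$ and $K_n=p_n\kappa_n(X)$ for $n\ge3$. The two-vertex blocks give $\frac12\sum\alpha_n^2$. Let $\Pi_{\mathbf n}$ collect the blocks with degree sequence $\mathbf n$, and put $j=|\mathbf n|/2\le k$ and $n'=|\mathbf n|-n_1-n_2$. Lemma 3.2, (4.3), and (4.1) applied to $X$ give
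$$|\Pi_{\mathbf n}|\le2^jj!\,\frac{n_1n_2\,\alpha_{n_1}\alpha_{n_2}}{\sqrt{n_1!\,n_2!}}\,(Cq)^{n'/2}|p_{n_\ell}| .$$
Since $j!^2\le(2j)!\le9^jn_1!\,n_2!\,(2k)^{n'}$, we obtain
$$|\Pi_{\mathbf n}|\le C^{|\mathbf n|}(Ckq)^{|\mathbf n|/6}\alpha_{n_1}\alpha_{n_2}|p_{n_\ell}|.$$
Also (4.1) gives $\alpha_n\le(Ckq)^{n/2}\sqrt\Delta\,|p_n|$. This proves (6.2) in Case 1.

**Case 2: $L=L_*>C_1\log\Delta$.** Let $r$ now denote the relative density of $Z_b$, so that $Z_q$ has relative density $T_\rho r$. Let $H$ be the projection onto Hermite modes of degree at most $k$, defined through moments.

*Truncation.* Write $r=r_0+r_1$, where $r_1=r\mathbf 1_{\{\log r>80N^2L\}}$. Lemma 5.1 and Pinsker's inequality give
$$\|r_1\|_1\le e^{-NL},\qquad\|r_0-1\|_1\le3e^{-L/2},\qquad\|r_0-1\|_\infty\le e^{80N^2L}.$$
For $\rho_0$ small in terms of $N$, hypercontractivity and Hölder's inequality yield
$$\|T_{\rho_0}(r_0-1)\|_2\le\|r_0-1\|_{1+\rho_0^2}\le e^{-L/3}.$$

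For $j\ge N$, consider the part of $r_1$ where $80j^2L<\log r\le80(j+1)^2L$. Its mass is at most $e^{-jL}$ and its supremum is at most $e^{320j^2L}$. Its norm in the dual of $L^{1000j}$ is therefore at most $e^{-jL/2}$. Testing against polynomials of degree at most $k\le2L$, we find
$$\|Hr_1\|_2\le\sum_{j\ge N}(1000j)^Le^{-jL/2}\le e^{-NL/3}.$$
In particular,
$$\|T_{\rho_0}H(r-1)\|_2\le2e^{-L/3}. \tag{6.4}$$

*Polynomial approximation of the entropy.* Put $w=T_\rho H(r-1)$, so that
$$T_\rho r_0-1-w=T_\rho(1-H)r_0-T_\rho Hr_1.$$
Choose $\rho$ with $\sqrt N\rho\le e^{-N}\rho_0$. Since $\|T_\rho g\|_{N+1}\le\|T_{\sqrt N\rho}\,g\|_2$,
$$\|w\|_{N+1}\le2e^{-L/3},\qquad\|T_\rho r_0-1-w\|_{N+1}\le2e^{-NL/3}.$$
Let $\Phi(x)=x\log x-x+1$ and $\Phi_N(x)=\sum_{j=2}^N\frac{(-x)^j}{j(j-1)}$. We have $|\Phi(1+x)-\Phi_N(x)|\le C_N|x|^{N+1}$ for $x\ge-1$. Hence
$$\Big|\int\Phi(T_\rho r_0)\,d\gamma-\int\Phi_N(w)\,d\gamma\Big|\le C_Ne^{-NL/3}.$$

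To restore $r_1$, use $|\Phi(x)-\Phi(x-y)|\le y(1+|\log x|)$ for $0\le y\le x$. The variable $\log T_\rho r(Z_q)$ has mean in $[0,1]$, and its variance is at most $C\Delta$ by (2.1). By Cauchy–Schwarz, replacing $r_0$ with $r$ changes the first integral by at most $C\sqrt\Delta\,e^{-NL/2}$. For $N\ge100$ and large $C_1$ we conclude that
$$\Big|D(Z_q)-\int\Phi_N(w)\,d\gamma\Big|\le e^{-25L}. \tag{6.5}$$

*Cumulant bounds.* Write $Hr=\sum_{n\le k}\langle U_n,\mathrm{He}_n\rangle$ with $U_n$ symmetric. The $n$th term has $L^2$ norm $\sqrt{n!}\,|U_n|$. Modulo terms of degree greater than $k$,
$$\sum_n\langle U_n,z^{\otimes n}\rangle=\exp\sum_{n\ge3}\frac{b^{n/2}\langle\kappa_n(Z),z^{\otimes n}\rangle}{n!}. \tag{6.6}$$
The norm $\sum_n(\rho_0\sqrt L/4)^n|U_n|$ is submultiplicative on such truncated series. By (6.4) and Cauchy–Schwarz, the left side of (6.6) is within $2e^{L/32-L/3}$ of $1$ in this norm. Its logarithm therefore has norm at most $e^{-L/4}$.

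For $3\le n\le k$ define
$$\zeta_n=\frac{(Nkq)^{n/2}|\kappa_n(Z)|}{n!},\qquad\varepsilon=\frac{4\sqrt{2N}\rho}{\rho_0}.$$
The preceding bound gives $\zeta_n\le\varepsilon^ne^{-L/4}$. For small $c(\theta)$, (4.1) applied to $X$ also gives $\zeta_n\le(\varepsilon\sqrt L)^n\sqrt\Delta\,|p_n|$. Take the geometric mean of these two bounds with weights $1-2/n$ and $2/n$. For large $C_1$,
$$\zeta_n\le\varepsilon^n|p_n|^{2/n}L\Delta^{1/3}e^{-L/12}\le\varepsilon^n|p_n|^{2/n}e^{-L/16}. \tag{6.7}$$
From $n!\le k^n$ and $(L/16)^n/n!\le e^{L/16}$ we also get
$$\alpha_n\le\zeta_n\le(32N)^{n/2}e^{L/32}\alpha_n. \tag{6.8}$$

*Expansion.* By (6.6),
$$w=\sum_{l\ge1}\frac1{l!}\sum_{\substack{j_1+\dots+j_l\le k\\ j_i\ge3}}\Big\langle\bigotimes_i\frac{q^{j_i/2}\kappa_{j_i}(Z)}{j_i!},\ \mathrm{He}_{j_1+\dots+j_l}\Big\rangle .$$
By hypercontractivity, each bracket has $L^N$ norm at most $\prod_i\zeta_{j_i}$. Insert this formula into $\int\Phi_N(w)\,d\gamma$. By orthogonality, the terms with exactly two cumulants add up to $\frac12\sum\alpha_n^2$.

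Let $\Pi_{\mathbf n}$ collect the terms whose cumulant orders are $\mathbf n$. Each such term is specified by an ordering of $\mathbf n$ and a division into consecutive groups, so there are at most $4^{|\mathbf n|}$ of them. Apply Hölder's inequality, then (6.8) for $n_1,n_2$ and (6.7) for the other indices:
$$|\Pi_{\mathbf n}|\le4^{|\mathbf n|}\prod_i\zeta_{n_i}\le\big(4\sqrt{32N}\,\varepsilon^{1/3}\big)^{|\mathbf n|}\alpha_{n_1}\alpha_{n_2}|p_{n_\ell}|^{2/n_\ell}.$$
For small $\rho$, this bound and (6.5), (6.7), (6.8) prove (6.2) in Case 2.

In both cases $\Pi_{\mathbf n}$ is multilinear in the cumulants of $Z$. It therefore has the form stated in (6.1), and it vanishes when one of these cumulants does.

**The lower bound.** Both arguments remain valid when $q$ is replaced by $q/8$ and $b,L$ are kept fixed. Since $\sum_{\mathbf n}\theta^{|\mathbf n|}\le1/2$, they give
$$D(Z^a_{q/8})\le\sum_{n=3}^k8^{-n}\alpha_n^2+e^{-25L}.$$
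By Lemma 4.3 with $\lambda=\rho^2/8$, the supremum of the left side over $\mathcal S$ is at least $e^{-2L}/\Delta$. This proves (6.3). ∎

## 7 Noise-induced restoration

**Theorem 7.1 (Restoration theorem).** *There is an absolute constant $c>0$ with the following property. Let $X$ be a non-Gaussian isotropic log-concave vector in $\mathbb R^d$, and let*
$$0<q\le\frac c{\log(2+\min\{d,D(X)\})}.$$

*(i) If $X$ is symmetric, then $F_q$ is strictly concave on $[0,1]$. More precisely, for $0<t<1$,*
$$\boxed{F_q''(t)\le-3\,D\big(\sqrt{1-t}\,X_q+\sqrt t\,Y_q\big)<0.}$$

*(ii) Without symmetry, let $m\ge2$ and let $X_q^{(1)},\dots,X_q^{(m)}$ be independent copies of $X_q$. If $a_i\ge0$ and $\sum a_i^2=1$, then*
$$\boxed{h\Big(\sum_{i=1}^ma_iX_q^{(i)}\Big)\le h\Big(\frac1{\sqrt m}\sum_{i=1}^mX_q^{(i)}\Big),}$$
*with equality only for equal weights.*

For Gaussian $X$, all these entropies are independent of the weights.

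*Proof.* By (2.3) and the identity $X_q=(X_{1/2})_{2q}$ in law, we may assume that $X$ is $\Delta$-admissible and $q\le c(\theta)/\log\Delta$. Here $\theta$ is a small absolute constant.

**A circle of weights.** Fix a nonnegative unit vector $a$ with largest entry $a_1$, and put $\beta^2=a_1^2+a_2^2$. Apply Proposition 6.1 to the circle
$$a(\vartheta)=(\beta\cos\vartheta,\ \beta\sin\vartheta,\ a_3,\dots,a_m),\qquad\vartheta\in\mathbb R.$$
Since $|p_n(a(\vartheta))|\le2^{n/2}p_n(a)$, inequality (6.3) gives
$$Q:=\sum_{n=3}^k4^{-n}\alpha_n(a)^2\ge e^{-3L}. \tag{7.1}$$

By Lemma A.1, the twelfth $\vartheta$-derivative of the left side of (6.1) is at most $C\Delta^{13}$ in absolute value. The terms $\alpha_n^2$ and $\Pi_{\mathbf n}$ are trigonometric polynomials of degrees at most $2n$ and $|\mathbf n|$. By (6.2) they are bounded by $\theta^{2n}\Delta$ and $\theta^{|\mathbf n|}\Delta$. Bernstein's inequality then gives $|R^{(12)}|\le C\Delta^{13}\le e^L$.

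For $j\ne0$, the Fourier coefficients of $R$ thus satisfy
$$|\hat R(j)|\le\min\{e^{-25L},e^Lj^{-12}\}\le e^{-12L}j^{-6}.$$
Consequently
$$\sum_jj^4|\hat R(j)|\le4e^{-12L}. \tag{7.2}$$

**Proof of (i).** Take $m=2$ and $t=\sin^2\vartheta$, and let primes denote $t$-derivatives. The circle does not depend on $a$, so (7.1) gives $\sum\alpha_n^2\ge e^{-3L}$ at every $t$.

By symmetry only even $n\ge4$ occur, and $p_n=t^{n/2}+(1-t)^{n/2}$. Direct differentiation, with $\max\{t,1-t\}\ge1/2$, gives
$$|p_n'|\le np_n,\qquad4p_n\le p_n''\le2n^2p_n .$$
Therefore $(\alpha_n^2/2)''\ge4\alpha_n^2$. For small $\theta$ we also get
$$\sum_{\mathbf n}|\Pi_{\mathbf n}''|\le\sum_{\mathbf n}2|\mathbf n|^2|\Pi_{\mathbf n}|\le\frac12\sum_n\alpha_n^2 .$$

The remainder is even and $\pi$-periodic in $\vartheta$, so it is a series in $\cos2j\vartheta$. This function is the $j$th Chebyshev polynomial of $1-2t$, and its second $t$-derivative is bounded by $4j^4/3$. By (7.2),
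$$|R''|\le4e^{-12L}\le\frac12\sum_n\alpha_n^2.$$
Adding the three estimates gives $-F_q''\ge3\sum\alpha_n^2$. On the other hand, (6.1), (6.2) and (7.1) give $D(Z_q^a)\le\sum\alpha_n^2$. This proves (i).

**Proof of (ii).** Suppose that $a_1>a_2$, and write $a=a(\vartheta)$ with $0\le\vartheta<\pi/4$. We show that passing to $\bar a=a(\pi/4)$ strictly lowers $D(Z_q^a)$. A bar denotes evaluation at $\bar a$. Put
$$t_1=a_1^2,\qquad\eta=\cos2\vartheta\in(0,1],\qquad\omega_n=a_1^n/p_n.$$
The sequence $\omega_n$ is nondecreasing, and
$$t_1\le\omega_n\le1,\qquad\omega_np_n^{2/n}=t_1\omega_n^{1-2/n}\le t_1 . \tag{7.3}$$

We have
$$p_n-\bar p_n=(\beta^2/2)^{n/2}\big[(1+\eta)^{n/2}+(1-\eta)^{n/2}-2\big].$$
The bracket increases with the exponent on $[1,\infty)$. Its binomial expansions at the exponents $3/2$ and $n$ place it between $\frac34\eta^2$ and $2^n\eta^2$. Since $t_1/2\le\beta^2/2\le t_1$,
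$$\tfrac34\,2^{-n/2}\eta^2\omega_n\le1-\bar p_n/p_n\le2^n\eta^2\omega_n .$$
The quadratic part of (6.1) therefore drops by
$$\frac12\sum_n(\alpha_n^2-\bar\alpha_n^2)\ge\frac38\eta^2t_1\sum_n2^{-n/2}\alpha_n^2\ge\eta^2t_1Q .$$

For the interactions, use (6.2), (7.3) and $\alpha_n\le2^n\sqrt Q$:
$$|\Pi_{\mathbf n}-\bar\Pi_{\mathbf n}|\le2^{|\mathbf n|}\eta^2\omega_{n_\ell}|\Pi_{\mathbf n}|\le(4\theta)^{|\mathbf n|}\eta^2t_1Q .$$
For small $\theta$ their total change is at most $\eta^2t_1Q/4$.

The remainder is symmetric about $\vartheta=\pi/4$, and $\pi/4-\vartheta\le\eta$. So (7.2) gives $|R-\bar R|\le2e^{-12L}\eta^2$. To compare this with the quadratic drop, note that $p_n^{2/n}\le t_1^{1/3}$, so (6.2) gives $Q\le\Delta t_1^{2/3}$. By (7.1) we get $t_1\ge e^{-6L}$ and $t_1Q\ge e^{-9L}$. Hence $|R-\bar R|\le\eta^2t_1Q/4$, and
$$D(Z_q^a)-D(Z_q^{\bar a})\ge\tfrac12\eta^2t_1Q>0 .$$

By lower semicontinuity of relative entropy, $D(Z^a_q)$ attains its minimum over the nonnegative unit vectors. We have shown that no vector with unequal entries is a minimizer. This proves (ii). ∎

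## 8 Discussion and outlook

Let $q_*(d)$ be the supremum of the numbers $q_0$ such that $F_q$ is concave for all $q\le q_0$ and all symmetric isotropic log-concave states in $\mathbb R^d$. Theorem 7.1 and Luo's examples [6], extended by Gaussian coordinates, give
$$\frac c{\log(2+d)}\le q_*(d)\le\frac47 .$$
Luo's examples also show that noise is necessary in both parts of the theorem, and that symmetry cannot be dropped from part (i). Part (ii) shows that, under (1.1), the asymmetric obstruction cannot move the maximum away from $t=1/2$.

Two questions remain open here. We have not determined whether $q_*(1)=4/7$, and our constants are far too small to address this. We also do not know whether the logarithm in (1.1) is necessary.

## Appendix A. Smoothness in the mixing angle

**Lemma A.1.** *Let $X$ be $\Delta$-admissible, let $q\le1/4$, and let $a(\vartheta)$ be as in section 7. Then $\vartheta\mapsto D(Z_q^{a(\vartheta)})$ is smooth, and its $j$th derivative is bounded by $C_j\Delta^{j+1}$.*

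*Proof.* Let $Z'$ be $\sum_{i\ge3}a_iX^{(i)}$ normalized to be isotropic, or a further copy of $X$ if that sum vanishes. The vector $(X^{(1)},X^{(2)},Z')\in\mathbb R^{3d}$ is $3\Delta$-admissible. Let $r$ be its relative density. For $0<\varepsilon\le1/4$ put
$$e=(\beta\cos\vartheta,\ \beta\sin\vartheta,\ \sqrt{1-\beta^2}),\qquad S=(q\,ee^{\mathsf T}+\varepsilon I_3)\otimes I_d,$$
$$f(y)=\log\mathbb E\,r\big(y+(I-S)^{1/2}G\big),\qquad\mu_S=e^fN(0,S).$$
The posterior formulas of section 4 hold with $(I-S)^{-1}$ in place of $(1-s)^{-1}$. This matrix has norm at most $2$, so (4.1) and (4.2) remain valid. By (2.2), $\int V^jd\mu_S\le C_j\Delta^j$.

For $\varepsilon>0$ the tensors $K_n$ with $n\ge2$ are bounded, and $\mu_S$ has exponential tails. We may therefore differentiate under the integral and integrate by parts. For $\Psi=f$, or for any polynomial $\Psi$ in the $K_n$ with coefficients smooth in $\vartheta$,
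$$\frac d{d\vartheta}\int\Psi\,d\mu_S=\int\Big(\partial_\vartheta\Psi+\tfrac12\operatorname{tr}(\dot S\nabla^2\Psi)+\langle\dot S\nabla f,\nabla\Psi\rangle\Big)d\mu_S .$$
In particular, the first derivative of $\int f\,d\mu_S$ is $\frac12\int\langle\dot SK_1,K_1\rangle\,d\mu_S$.

Each further derivative either differentiates a matrix on an edge, or performs one of the two operations in Lemma 4.1 with $\dot S$ on the new edge. The $j$th derivative is thus a finite combination of integrated contractions, over a single edge or over blocks with at most $j$ edges. The edge matrices are derivatives of $S$, with operator norms at most $C_j$. By the proof of Lemma 3.2, each contraction is at most $C_j\sigma^{2j}V\le C_j(1+V)^{j+1}$. The stated derivative bounds therefore hold for $\int f\,d\mu_S$, uniformly in $\varepsilon$.

Finally, $\int f\,d\mu_S=\int\Phi(e^f)\,dN(0,S)$, where $\Phi(x)=x\log x-x+1$. Couple the laws $N(0,S)$ by Brownian increments in $\varepsilon$. Then $e^f$ is a martingale in $\varepsilon$, closed by $r(G)$, and $\Phi(r(G))$ is integrable. By backward martingale convergence, the integral tends to its value at $\varepsilon=0$, which is $D(Z_q^{a(\vartheta)})$. The Arzelà–Ascoli theorem transfers smoothness and the bounds to the limit. ∎
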